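# Particle-based Stochastic Optimisation without Contractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study particle methods for minimising a loss whose gradient is an expectation under a parameter-dependent law. Zhang and Akyildiz (2026) obtained an error of order $e^{-\rho t}+N^{-1/2}$ for general optimiser–sampler pairs under a joint contractivity condition. We replace that condition by a necessary and sufficient one, for Lipschitz systems with bounded diffusion in which either the optimiser is affine in the gradient or the gradient integrand is smooth. The bound holds for the parameter and the sampler if and only if the mean-field limit approaches its equilibria exponentially fast. The equilibria may form a continuum, in which case uniform propagation of chaos can fail. For affine optimisers the error floor is $C\sqrt{d/N}$, where $d$ is the dimension of the optimiser state and $C$ does not depend on the dimension of the sampler. This order is optimal. We deduce high-probability bounds, time-uniform discretisation bounds, and a non-convex guarantee for Adam-type optimisers.

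## 1 Introduction

Fitting a latent-variable model, training an energy-based model (EBM) and fine-tuning a generative model all involve gradients that are expectations under a law $\pi_\theta$ which cannot be sampled exactly. Particle methods run an optimiser alongside $N$ samplers and replace the expectation by an empirical average (Tieleman, 2008; Kuntz et al., 2023; Lim et al., 2024; Marion et al., 2025).

Zhang and Akyildiz (2026) placed these methods in one framework. Their main theorem gives
$$\|\theta^N_t-\theta_\star\|_{L^2}\le\sqrt\kappa\,e^{-\rho_0t}\,\mathbf d_0+\frac{L_\Psi}{\rho_0}\sqrt{\frac{\kappa V_F}{N}}\,(1-e^{-\rho_0t}).\tag{1}$$
Here $\mathbf d_0$ is the initial distance to equilibrium, $L_\Psi$ is a Lipschitz constant, and $V_F$ is an assumed time-uniform variance bound. The constants $\kappa,\rho_0$ come from a joint monotonicity condition that pulls any two synchronously coupled solutions together. This condition excludes non-unique minimisers. It also fails for every EBM trained by gradient descent or the heavy-ball method (Appendix B.1). We ask what a bound such as (1) really requires.

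Our contributions are the following.

**(C1)** With no stability assumption, we decompose the particle system into a mixture of perturbed mean-field solutions. Our bound on the perturbation involves the dimension of the optimiser but not that of the sampler (Theorem 1).

**(C2)** We show that exponential attraction of the mean-field system to a set of equilibria is equivalent to a particle bound of the form (1) for the parameter and the sampler (Theorems 2 and 3). We assume no contractivity, ellipticity, gradient structure, separation of time scales or uniform variance bound.

**(C3)** We obtain concentration bounds. We also treat three questions left open by Zhang and Akyildiz: time discretisation, non-convex losses and adaptive preconditioning (Corollaries 1–3).

Section 2 reviews the problem and earlier work. Section 3 presents the dynamics and the decomposition, Section 4 the error bounds, and Section 5 their algorithmic consequences. Proofs are in the appendices.

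### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. The space $\mathcal P_2$ of laws with finite second moment carries the Wasserstein distance $W_2$, and $\mu(f)=\int f\,\mathrm d\mu$. A random variable is *discrete* if it takes countably many values. Its Shannon entropy, in nats, is denoted by $\mathsf H$. Constants $C$ may change between lines and never depend on $N$ or $t$.

## 2 Background

### 2.1 Optimisation with Intractable Gradients

We minimise $\ell:\mathbb R^{d_\theta}\to\mathbb R$, where
$$\nabla\ell(\theta)=\int F(\theta,x)\,\pi_\theta(\mathrm dx),\qquad \pi_\theta(\mathrm dx)\propto e^{-E(\theta,x)}\mathrm dx.\tag{2}$$
Marginal likelihood estimation has $F=\nabla_\theta E$. EBM training has $F=\pi_{\rm data}(\nabla_\theta E(\theta,\cdot))-\nabla_\theta E$, where $\pi_{\rm data}$ is the empirical law of the data.

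### 2.2 Related Work

The closest result is (1). It extends the analysis of particle gradient descent by Caprio et al. (2025), who prove mean-field convergence under an extended log-Sobolev inequality but use strong log-concavity for the particle bound. Marion et al. (2025) treat non-convex losses in the mean-field limit and leave finitely many particles open.

For general mean-field systems, Schuh and Souttar (2024) obtain time-uniform approximation from contractivity. On finite state spaces, Ying (2016) and Cohen and Huffman (2025) use smoothness together with stability of a unique equilibrium. Delarue and Tse (2021) prove uniform weak errors for smooth elliptic systems on the torus through the linearised equation, and include the circle of Kuramoto equilibria. Chan-ashing and Cormier (2026) study confinement near linearly stable equilibria. Our argument does not linearise the flow, and it allows general sets of equilibria.

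Several of our tools are known:

- Entropy bounds on the drift created by conditioning go back to Föllmer (1985) and Yor (1985).
- Decomposing a law at small entropy cost is the principle behind the work of Eldan (2018) and Austin (2019) on Gibbs measures. Russo and Zou (2016) use information similarly to control adaptive bias.
- Reading a randomly labelled particle as a mean-field solution is Tanaka's device (see Coghi et al., 2020).
- Inequality (9) below is a form of input-to-state stability (Sontag, 1989), which Pascual and Martínez (2026) study in Wasserstein space.

The new step is to condition on a rounded record of the optimiser path and to bound the entropy of that record by the error being estimated.

## 3 Particle Systems as Perturbed Mean-Field Dynamics

### 3.1 The mean-field and particle dynamics

We use the framework of Zhang and Akyildiz (2026). The optimiser state $\vartheta\in\mathbb R^d$ consists of $\theta$ and any auxiliary variables. The sampler state $z\in\mathbb R^{d_z}$ consists of $x$ and any auxiliary variables. The sampler coefficients $b,\sigma$ depend on $(\theta,z)$, and we regard $F,b,\sigma$ as functions of $y=(\vartheta,z)$.

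With $\mu_t=\delta_{\vartheta_t}\otimes\mathrm{Law}(Z_t)$, the mean-field system is
$$\mathrm d\vartheta_t=\Psi_t(\vartheta_t,\mu_t(F))\,\mathrm dt,\qquad \mathrm dZ_t=b(\vartheta_t,Z_t)\,\mathrm dt+\sigma(\vartheta_t,Z_t)\,\mathrm dB_t.\tag{3}$$
Its particle approximation, driven by independent Brownian motions, is
$$\mathrm d\vartheta^N_t=\Psi_t(\vartheta^N_t,G^N_t)\,\mathrm dt,\qquad \mathrm dZ^i_t=b(\vartheta^N_t,Z^i_t)\,\mathrm dt+\sigma(\vartheta^N_t,Z^i_t)\,\mathrm dB^i_t,\tag{4}$$
where $\nu^N_t=\frac1N\sum_i\delta_{Z^i_t}$, $\mu^N_t=\delta_{\vartheta^N_t}\otimes\nu^N_t$ and $G^N_t=\mu^N_t(F)$. All initial conditions are square-integrable.

**A1.** *The map $\Psi$ is measurable and $\sup_t|\Psi_t(0,0)|<\infty$. For some $L\ge1$ and $\bar\sigma>0$, the maps $\Psi_t,F,b,\sigma$ are $L$-Lipschitz, the last in $\|\cdot\|_{\rm HS}$, and $\|\sigma\|_{\rm op}\le\bar\sigma$.*

Both systems are well posed under A1. The diffusion may be degenerate, as it is for underdamped and higher-order Langevin samplers.

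### 3.2 Forced dynamics and a decomposition

The following perturbed systems may live on any filtered probability space and on a finite or infinite time interval.

A *forced mean-field path* solves (3) with $\Psi,b,\sigma$ replaced by $\Psi+p_t$, $b+q_t$, $\sigma+\Sigma_t$. Here $\vartheta$ and $p$ are deterministic, while $q$ and $\Sigma$ are progressively measurable. Its *defect* is
$$r_t=|p_t|^2+\mathbb E|q_t|^2+\mathbb E\|\Sigma_t\|_{\rm HS}^2 .$$

A *forced particle system* solves (4) with progressively measurable additions $p_t,q^i_t,\Sigma^i_t$ such that $\|\sigma(\vartheta^N_t,Z^i_t)+\Sigma^i_t\|_{\rm op}\le\bar\sigma$. Its defect is
$$w_t=\mathbb E\Big[|p_t|^2+\frac1N\sum_i\big(|q^i_t|^2+\|\Sigma^i_t\|^2_{\rm HS}\big)\Big].$$

Defects are required to be locally integrable, so second moments are locally bounded by Grönwall's lemma. System (4) is the case $w=0$.

Put $S_s=\vartheta^N_s$ if every map $g\mapsto\Psi_t(\vartheta,g)$ is affine, and $S_s=(\vartheta^N_s,G^N_s)$ otherwise. Let $k\in[d,2d]$ be the dimension of $S_s$. Given $t,\tau>0$, set $\bar n=\lceil t/\tau\rceil$ and
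$$t_n=(t-n\tau)_+,\qquad I_n=(t_{n+1},t_n],\qquad \omega_n=\sup_{s\in I_n}\mathbb E|S_s-S_{t_{n+1}}|^2,\qquad \eta^2=\frac{\bar\sigma^2}{N\tau}.$$

**Theorem 1 (Decomposition).** *Assume A1. Consider a forced particle system, numbers $t,\tau>0$, and a square-integrable random vector $\xi\in\mathbb R^k$. There is a discrete random variable $J$ with*
$$\mathbb E\big|S_t-\mathbb E[S_t\mid J]\big|^2\le\tfrac14k\eta^2,\qquad \mathbb E|\xi|^2\le\tfrac43\,\mathbb E\big|\mathbb E[\xi\mid J]\big|^2,\tag{5}$$
*and with the following property. For each atom $j$ of $J$, write $\mathbb E_j=\mathbb E[\,\cdot\mid J=j]$. Then*
$$\hat\mu^j_s=\delta_{\mathbb E_j\vartheta^N_s}\otimes\mathbb E_j\nu^N_s,\qquad 0\le s\le t,$$
*is the flow of laws of a forced mean-field path. The defects $r^j$ of these paths satisfy, for every $\rho\ge0$,*
$$\int_0^te^{-2\rho(t-s)}\,\mathbb E r^J_s\,\mathrm ds\le3\int_0^te^{-2\rho(t-s)}w_s\,\mathrm ds+55L^4\sum_{n=0}^{\bar n-1}\tau e^{-2\rho n\tau}(k\eta^2+\omega_n).\tag{6}$$

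See Appendix A.2 for the proof. The idea is that the particles communicate only through the optimiser. Conditioning on a rounded record of its path makes that path almost deterministic. The conditioning adds a drift to the Brownian motions, but the energy of this drift is at most twice the entropy of the record, and it is shared among $N$ particles.

## 4 Analysis

We first specify the target set.

**A2.** *$\mathcal M$ is a non-empty set of laws $\mu_\star=\delta_{\vartheta_\star}\otimes\nu_\star\in\mathcal P_2$. For each of them, $\nu_\star$ is invariant for the sampler frozen at $\vartheta_\star$, and $\Psi_t(\vartheta_\star,\mu_\star(F))=0$ for all $t$.*

Let $\Theta_\star$ be the set of parameters occurring in $\mathcal M$, and let $\mathsf D(\mu)=\inf_{\mu_\star\in\mathcal M}W_2(\mu,\mu_\star)$. For a random law $\mu$ we use the error
$$\mathcal E(\mu)=\inf_J\big\|\mathsf D(\mathbb E[\mu\mid J])\big\|_{L^2},$$
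where the infimum runs over couplings of $\mu$ with a discrete variable $J$. The conditioning allows the nearby equilibrium to be random.

If a law $\mu$ has sampler marginal $\nu$, then
$$W_2^2(\mu,\mu_\star)=\int|\vartheta-\vartheta_\star|^2\,\mathrm d\mu+W_2^2(\nu,\nu_\star).\tag{7}$$
This identity and the joint convexity of $W_2^2$ give, respectively,
$$\|\mathrm{dist}(\theta^N_t,\Theta_\star)\|_{L^2}\le\mathcal E(\mu^N_t),\qquad |\mathcal E(\mu)-\mathcal E(\mu')|\le\|W_2(\mu,\mu')\|_{L^2}.\tag{8}$$
For deterministic laws, $\mathcal E=\mathsf D$. For a single equilibrium and exchangeable particles, convexity gives
$$\mathcal E(\mu^N_t)^2=\mathbb E|\vartheta^N_t-\vartheta_\star|^2+W_2^2(\mathrm{Law}(Z^1_t),\nu_\star).$$

**A3.** *One of the following holds.*

*(i) The map $g\mapsto\Psi_t(\vartheta,g)$ is affine for all $t,\vartheta$.*

*(ii) $F$ is $C^3$ with bounded second and third derivatives, and $\sup_{\mu_\star\in\mathcal M}\mu_\star(|b|^2)<\infty$.*

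Case (i) contains gradient descent and the heavy-ball method, with bounded schedules. Case (ii) allows any Lipschitz optimiser.

**A4.** *There are $K_0\ge1$ and $\rho_0>0$ such that every solution of (3), started at any time $s\ge0$, satisfies*
$$\mathsf D(\mu_t)\le K_0e^{-\rho_0(t-s)}\,\mathsf D(\mu_s),\qquad t\ge s.$$

Joint monotonicity implies A4 with a single equilibrium and $K_0=\sqrt\kappa$ (Zhang and Akyildiz, 2026, Theorem 2). The converse is false (Appendix B.2). A4 does not require two solutions to approach each other, but it survives forcing.

**Proposition 1.** *Assume A1, A2 and A4, and let $0<\rho<\rho_0$. There are $K\ge1$ and $\Gamma>0$, depending only on $L,K_0,\rho_0,\rho$, such that every forced mean-field path satisfies*
$$\mathsf D(\mu_t)^2\le Ke^{-2\rho t}\,\mathsf D(\mu_0)^2+\Gamma\int_0^te^{-2\rho(t-s)}r_s\,\mathrm ds.\tag{9}$$

The proof is in Appendix A.3. The next theorem passes (9) to the particles. Set
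$$D_0^2=\inf_{\mu_\star\in\mathcal M}\mathbb E\,W_2^2(\mu^N_0,\mu_\star).$$

**Theorem 2 (Transfer of stability).** *Assume A1–A3, and suppose that (9) holds for all forced mean-field paths. Let $0<\lambda<\rho$. There is a constant $C_1$ such that every forced particle system, with any $N\ge1$, satisfies*
$$\mathcal E(\mu^N_t)^2\le\mathcal B_t:=Ke^{-2\lambda t}D_0^2+C_1\frac{\bar\sigma^2d}{N}+4\Gamma\int_0^te^{-2\lambda(t-s)}w_s\,\mathrm ds.\tag{10}$$
*Moreover, $\mathbb E|\Psi_t(\vartheta^N_t,G^N_t)|^2\le C\mathcal B_t$. If $f$ is $1$-Lipschitz, takes values in $\mathbb R^d$ and has $\mu_\star(f)=0$ for all $\mu_\star\in\mathcal M$, then $\mathbb E|\mu^N_t(f)|^2\le\frac43\mathcal B_t$. Under A3(i) one may take*
$$C_1=\frac{\rho+110\Gamma L^4}{\lambda}\,\max\Big\{2\rho,\ 18L^2,\ 35L^4\sqrt{\Gamma/(\rho-\lambda)}\Big\}.$$

The proof is in Appendix A.4. Under A3(ii), the constants may also depend on $\bar\sigma$, on the dimensions and on the bounds in A3(ii). We can now state the main result.

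**Theorem 3 (Characterisation of the particle error bound).** *Assume A1–A3. Start (4) from a deterministic $\vartheta_0$ and i.i.d. particles with law $\nu_0\in\mathcal P_2$. Put $\mu_0=\delta_{\vartheta_0}\otimes\nu_0$, and for $\mu_\star\in\mathcal M$ put $V_\star=\mu_\star(|F-\mu_\star(F)|^2)$.*

*(a) If A4 holds and $0<\lambda<\rho_0$, there is $C$ such that, for all $N\ge1$, $t\ge0$, $\mu_0$ and $\mu_\star\in\mathcal M$,*
$$\mathcal E(\mu^N_t)\le Ce^{-\lambda t}\Big(W_2(\mu_0,\mu_\star)+\sqrt{V_\star/N}\Big)+C\bar\sigma\sqrt{d/N}.\tag{11}$$
*In particular, the right-hand side bounds $\|\mathrm{dist}(\theta^N_t,\Theta_\star)\|_{L^2}$. Under A3(i), $C$ depends only on $L,K_0,\rho_0,\lambda$.*

*(b) Conversely, suppose that (11) holds for all such data with some $C\ge1$ and $\lambda>0$, and from every starting time if $\Psi$ depends on time. Then A4 holds with $K_0=C$ and $\rho_0=\lambda$.*

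The proof is in Appendix A.5. The variance $V_\star$ is finite by A1 and enters only the transient term. The two parts show that the supremum of the admissible exponential rates is the same for the particles and for their limit.

**Remark 1.** Appendix B.2 gives an example in which the floor $\bar\sigma\sqrt{d/N}$ is attained. In the same family, A1–A4 can hold while $\sup_t\|\theta^N_t-\theta_t\|_{L^2}=\infty$ for every $N$. Theorem 3 therefore cannot be obtained through uniform propagation of chaos, which is how (1) is proved.

## 5 Consequences for Algorithms

The results of this section are proved in Appendices A.6–A.8.

### 5.1 High-probability bounds

**Corollary 1.** *Assume A1–A4 and let $0<\lambda<\rho_0$. Start (4) from a deterministic configuration. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{dist}(\theta^N_t,\Theta_\star)^2\le C\Big(e^{-2\lambda t}D_0^2+\bar\sigma^2\,\frac{d+\log((2+t)/\delta)}{N}\Big)\qquad\text{for all }t\ge0.$$
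*Under A3(i), $C$ depends only on $L,K_0,\rho_0,\lambda$.*

### 5.2 Time discretisation

For a random configuration $Y=(\vartheta,Z^1,\dots,Z^N)$, let $\|Y\|_N^2=\mathbb E[|\vartheta|^2+\frac1N\sum_i|Z^i|^2]$. Consider iterates $Y_n$ with step $h$, each measurable at time $nh$. Let $e_{n+1}$ be $Y_{n+1}$ minus the value at time $(n+1)h$ of the solution of (4) restarted from $Y_n$ at time $nh$. As in Milstein and Tretyakov (2004), the scheme has *order* $\alpha>0$ if, for $h\le1$ and uniformly in $n$ and $N$,
$$\|\mathbb E[e_{n+1}\mid\mathcal F_{nh}]\|_N\le c_0h^{\alpha+1}(1+\|Y_n\|_N),\qquad\|e_{n+1}\|_N\le c_0h^{\alpha+1/2}(1+\|Y_n\|_N).\tag{12}$$

**Corollary 2.** *Assume A1–A4, with $\mathcal M$ bounded in $\mathcal P_2$, and let $0<\lambda<\rho_0$. For a scheme of order $\alpha$ there are $C,h_0>0$ such that its parameter iterates satisfy, for all $h\le h_0$, $N\ge1$ and $n\ge0$,*
$$\|\mathrm{dist}(\widehat\theta_n,\Theta_\star)\|_{L^2}\le C\big(e^{-\lambda nh}D_0+\bar\sigma\sqrt{d/N}+h^\alpha\big).$$

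The OBABO-type momentum algorithm of Zhang and Akyildiz (2026) has order $1$ (Appendix B.4).

### 5.3 Non-convex losses and adaptive optimisers

Here we drop A2–A4 and assume only that the frozen samplers converge. Let $P^\theta_t$ be their semigroups.

**A5.** *Each $P^\theta_t$ has an invariant law $\nu_\theta\in\mathcal P_2$ with $x$-marginal $\pi_\theta$. There are $K_0\ge1$ and $\rho_0>0$ such that $W_2(\nu P^\theta_t,\nu_\theta)\le K_0e^{-\rho_0t}W_2(\nu,\nu_\theta)$ for all $\theta$, $t$ and $\nu\in\mathcal P_2$.*

This holds for overdamped Langevin samplers under a uniform log-Sobolev inequality, so $\pi_\theta$ may be multimodal (Appendix B.3). We apply Theorem 2 to the whole family of laws $\delta_\theta\otimes\nu_\theta$ and treat the optimiser as a forcing.

**Corollary 3.** *Let $F,b,\sigma$ satisfy A1 and A5. Let the initial optimiser state be deterministic, and put $D_1^2=\mathbb E\,W_2^2(\nu^N_0,\nu_{\theta_0})$.*

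*(a) If the particles are driven by any adapted, absolutely continuous path $\theta_t$ with $\mathbb E|\dot\theta_t|^2$ locally integrable, then*
$$\mathbb E|G^N_t-\nabla\ell(\theta_t)|^2\le C\Big(e^{-\rho_0t}D_1^2+\frac{\bar\sigma^2d_\theta}{N}+\int_0^te^{-\rho_0(t-s)}\,\mathbb E|\dot\theta_s|^2\,\mathrm ds\Big).\tag{13}$$

*(b) Let $\Psi$ be $L$-Lipschitz and time-independent. Suppose that all solutions of $\dot\vartheta=\Psi(\vartheta,\nabla\ell(\theta))$ satisfy $\mathrm{dist}(\vartheta_t,\mathcal O)\le K_1e^{-\rho_1t}\,\mathrm{dist}(\vartheta_0,\mathcal O)$, for some $\rho_1>0$ and some non-empty set $\mathcal O$ of equilibria. Then, for $0<\varepsilon\le\varepsilon_0$, system (4) with optimiser $\varepsilon\Psi$ satisfies*
$$\mathbb E\,\mathrm{dist}(\vartheta^N_t,\mathcal O)^2\le C\Big(e^{-\varepsilon\rho_1t/2}\big(\mathrm{dist}(\vartheta_0,\mathcal O)^2+D_1^2\big)+\frac{\bar\sigma^2d_\theta}{N}\Big).$$

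*(c) Suppose that $\Delta=\ell(\theta_0)-\inf\ell$ is finite, and let $\beta,c_1>0$. Let*
$$\dot m_t=\beta(G^N_t-m_t),\qquad\dot\theta_t=-\varepsilon R_tm_t,\qquad m_0=0,$$
*where $R_t$ is an adapted, absolutely continuous symmetric matrix with $c_1\mathrm{Id}\preceq R_t\preceq\mathrm{Id}$ and $\dot R_t\preceq\beta R_t$. Then, for $0<\varepsilon\le\varepsilon_0$ and all $T>0$,*
$$\frac1T\int_0^T\mathbb E|\nabla\ell(\theta_t)|^2\,\mathrm dt\le C\Big(\frac{\Delta/\varepsilon+D_1^2}{T}+\frac{\bar\sigma^2d_\theta}{N}\Big).$$

*The constants $C,\varepsilon_0>0$ depend only on $L,K_0,\rho_0$, together with $K_1,\rho_1$ in (b) and $\beta,c_1$ in (c).*

Part (b) covers gradient descent under the Polyak–Łojasiewicz inequality, since that inequality implies quadratic growth (Karimi et al., 2016).

Part (c) covers continuous-time Adam without bias correction when $F$ is bounded. Take $\dot v=\beta_2((G^N)^2-v)$ coordinatewise, with $v_0=0$ and $0<\beta_2\le2\beta$, and $R=\mathrm{diag}(\epsilon/\sqrt{\epsilon^2+v})$ for a fixed $\epsilon>0$. Then $\dot v\ge-\beta_2v$ gives $\dot R\preceq\beta R$. For comparison, Marion et al. (2025) obtain $(\log T)^2/\sqrt T$ for mean-field gradient descent with a decreasing learning rate, under somewhat different assumptions.

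## 6 Conclusion

Under A1–A3, a time-uniform particle bound is equivalent to exponential attraction of the deterministic mean-field flow. A proof of A4 by any method therefore yields mean-square, high-probability and discrete-time guarantees for the particle algorithm.

### 6.1 Limitations and Future Work

The bound (1) does not require A3, global Lipschitz coefficients or bounded diffusion, so Theorem 3 does not contain all of its instances. We lose an arbitrarily small part of the exponential rate, and we do not know whether A3 can be removed.

The constant $C_1$ grows polynomially with $\Gamma$, but the $\Gamma$ supplied by Proposition 1 can be exponentially large in $L$. It is better to verify (9) directly when possible. The constants in Corollary 2 may depend on $d_z$, and Corollary 3 concerns continuous time only.

## References

- Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.
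- Barakat, A. and Bianchi, P. (2021). Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31.
- Bobkov, S., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80.
- Caprio, R., Kuntz, J., Power, S. and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR* 26.
- Chan-ashing, S. and Cormier, Q. (2026). Metastable confinement of particle systems near linearly stable McKean–Vlasov equilibria. arXiv:2610.13655.
- Coghi, M., Deuschel, J.-D., Friz, P. and Maurelli, M. (2020). Pathwise McKean–Vlasov theory with additive noise. *Ann. Appl. Probab.* 30.
- Cohen, A. and Huffman, E. (2025). Uniform-in-time convergence rates to a nonlinear Markov chain for mean-field interacting jump processes. arXiv:2502.20262.
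- Delarue, F. and Tse, A. (2021). Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.
- Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.
- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.
- Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- Kuntz, J., Lim, J. N. and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.
- Lim, J. N., Kuntz, J., Power, S. and Johansen, A. M. (2024). Momentum particle maximum likelihood. *ICML*.
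- Marion, P. et al. (2025). Implicit diffusion: efficient optimization through stochastic sampling. *AISTATS*.
- Milstein, G. N. and Tretyakov, M. V. (2004). *Stochastic Numerics for Mathematical Physics*. Springer.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Pascual, G. and Martínez, S. (2026). Input-to-state stability of gradient flows in distributional space. arXiv:2603.28910.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Schuh, K. and Souttar, I. (2024). Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems. arXiv:2412.05239.
- Sontag, E. D. (1989). Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control* 34.
- Tieleman, T. (2008). Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*.
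- Ying, L. (2016). On the approximation error of mean-field models. *ACM SIGMETRICS*.
- Yor, M. (1985). Entropie d'une partition, et grossissement initial d'une filtration. In *Lecture Notes in Math.* 1118. Springer.
- Zhang, J. J. and Akyildiz, O. D. (2026). Particle-based generalised stochastic optimisation. arXiv:2608.02844.

# Appendix

## A Proofs of main results

### A.1 Three lemmas

The first lemma is a version of the Föllmer–Yor bound.

**Lemma A.1.** *Let $B$ be a multidimensional $(\mathcal F_s)$-Brownian motion on $[0,t]$. Let $\mathbb P(A)>0$ and $\mathbb P_A=\mathbb P(\cdot\mid A)$. There is a predictable process $u$ such that $B-\int_0^\cdot u_s\,\mathrm ds$ is an $(\mathcal F_s)$-Brownian motion under $\mathbb P_A$. Whenever $s\le t$ and $A\subset A'\in\mathcal F_s$,*
$$\tfrac12\,\mathbb E_A\int_s^t|u_{s'}|^2\,\mathrm ds'\le\log\frac{\mathbb P(A')}{\mathbb P(A)}.$$

*Proof.* The first assertion is Girsanov's theorem for absolutely continuous changes of measure (Jacod and Shiryaev, 2003, Theorem III.3.24), combined with Lévy's characterisation.

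Put $\phi=u\,\mathbf 1_{\{|u|\le n\}}\mathbf 1_{(s,t]}$ and $\Lambda=\exp(\int\phi\cdot\mathrm dB-\frac12\int|\phi|^2)$. Since $\phi$ is bounded, $\mathbb E[\Lambda\mid\mathcal F_s]=1$. Using $\phi\cdot u=|\phi|^2$ and Jensen's inequality,
$$\tfrac12\,\mathbb E_A\int|\phi|^2=\mathbb E_A\log\Lambda\le\log\mathbb E_A\Lambda\le\log\frac{\mathbb E[\Lambda\mathbf 1_{A'}]}{\mathbb P(A)}=\log\frac{\mathbb P(A')}{\mathbb P(A)}.$$
Let $n\to\infty$. ∎

**Lemma A.2.** *A random vector $X\in\mathbb Z^k$ satisfies $\mathsf H(X)\le k+\mathbb E|X|^2$.*

*Proof.* Apply Gibbs' inequality with the reference law $c^{-k}e^{-|x|^2}$, where $c=\sum_{n\in\mathbb Z}e^{-n^2}<e$. ∎

**Lemma A.3.** *Assume A1. Let $Y$ be an adapted process that solves (4) between deterministic, isolated times, at which it may have square-integrable jumps. Let $\zeta$ be adapted and square-integrable, with the same jumps as $Y$ and with $\dot\zeta=-2\rho\zeta$ between them. Then $Y-\zeta$ is a forced particle system with $w_s\le C\|\zeta_s\|_N^2$, where $C$ depends only on $L,\rho$.*

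*Proof.* The process $Y-\zeta$ is continuous. Its drift is that of (4) at $Y$, plus $2\rho\zeta$. Its diffusion coefficient is that of (4) at $Y$, so each particle's coefficient has operator norm at most $\bar\sigma$. The coefficients of (4) are Lipschitz for the norm $(|\vartheta|^2+\frac1N\sum_i|z^i|^2)^{1/2}$, with constants depending only on $L$. Comparing them at $Y$ and $Y-\zeta$ gives the claim. ∎

### A.2 Proof of Theorem 1

**The record.** Let $[\cdot]$ denote coordinatewise rounding to a nearest integer. On $\mathbb R^k$ we have $|[x]-x|^2\le k/4$ and $|[x]|\le2|x|$. With $\eta_*^2=\mathbb E|\xi|^2/k$, define
$$J_n=[S_{t_n}/\eta],\qquad J_*=[\xi/\eta_*],\qquad J=(J_*,J_0,\dots,J_{\bar n}),$$
taking $J_*=0$ if $\xi=0$ almost surely.

Put $v^j_s=\mathbb E_j|S_s-\mathbb E_jS_s|^2$. Conditional expectation minimises mean-square error, so
$$\mathbb Ev^J_t\le\tfrac14k\eta^2,\qquad \mathbb Ev^J_s\le\mathbb E|S_s-\eta J_{n+1}|^2\le2\omega_n+\tfrac12k\eta^2\quad(s\in I_n).\tag{A.1}$$
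Likewise $\mathbb E|\xi-\mathbb E[\xi\mid J]|^2\le k\eta_*^2/4=\mathbb E|\xi|^2/4$. Orthogonality now gives (5).

**The conditioned dynamics.** Fix an atom $j$. Apply Lemma A.1 to $(B^1,\dots,B^N)$ and $A=\{J=j\}$. This gives a drift $u^j=(u^{j,1},\dots,u^{j,N})$ and Brownian motions $\tilde B^i=B^i-\int u^{j,i}$ under $\mathbb P_A$.

Adjoin an independent uniform index $\iota\in\{1,\dots,N\}$, known at time zero. Then $\tilde B^\iota$ is a Brownian motion in the enlarged filtration, and $Z^\iota_s$ has law $\mathbb E_j\nu^N_s$. Put $\hat\vartheta_s=\mathbb E_j\vartheta^N_s$. The pair $(\hat\vartheta,Z^\iota)$ solves the forced mean-field equations, driven by $\tilde B^\iota$, with
$$\begin{aligned}
\hat p&=\mathbb E_jp+\mathbb E_j\Psi_s(\vartheta^N,G^N)-\Psi_s(\hat\vartheta,\hat\mu^j(F)),\\
\hat q&=q^\iota+b(\vartheta^N,Z^\iota)-b(\hat\vartheta,Z^\iota)+\big(\sigma(\vartheta^N,Z^\iota)+\Sigma^\iota\big)u^{j,\iota},\\
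\hat\Sigma&=\Sigma^\iota+\sigma(\vartheta^N,Z^\iota)-\sigma(\hat\vartheta,Z^\iota).
\end{aligned}$$

For both definitions of $S$,
$$\big|\mathbb E_j\Psi_s(\vartheta^N,G^N)-\Psi_s(\hat\vartheta,\mathbb E_jG^N)\big|\le L\sqrt{v^j_s}.\tag{A.2}$$
If $S=(\vartheta^N,G^N)$, this is Lipschitz continuity. If $\Psi$ is affine in $g$, first replace $\vartheta^N$ by $\hat\vartheta$ and then take the expectation inside.

We also have $|\mathbb E_jG^N-\hat\mu^j(F)|\le L\sqrt{v^j_s}$. Hence $|\hat p|^2\le2\mathbb E_j|p|^2+8L^4v^j_s$. In the mean squares of $\hat q$ and $\hat\Sigma$, the coefficient differences contribute at most $3L^2v^j_s$ and $2L^2v^j_s$. Averaging over $\iota$ and $j$ gives
$$\mathbb Er^J_s\le3w_s+13L^4\,\mathbb Ev^J_s+\frac{3\bar\sigma^2}{N}\,\mathbb E|u^J_s|^2.\tag{A.3}$$

**The cost of conditioning.** Lemma A.2 gives $\mathsf H(J_*)\le5k$. Since $|J_l-J_{l+1}|\le|S_{t_l}-S_{t_{l+1}}|/\eta+\sqrt k$, it also gives $\mathsf H(J_l-J_{l+1})\le3k+2\omega_l/\eta^2$.

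For $n<\bar n$, the event $A'=\{J_l=j_l\text{ for all }l>n\}$ belongs to $\mathcal F_{t_{n+1}}$ and contains $\{J=j\}$. Apply Lemma A.1, average over $j$, and use the chain rule for entropy:
$$\begin{aligned}
\tfrac12\,\mathbb E\int_{t_{n+1}}^t|u^J_s|^2\,\mathrm ds&\le\mathsf H(J\mid J_{n+1},\dots,J_{\bar n})\\
&\le\mathsf H(J_*)+\sum_{l=0}^n\mathsf H(J_l-J_{l+1})\le\sum_{l=0}^n\big(8k+2\omega_l/\eta^2\big).
\end{aligned}$$
In particular, each $r^j$ is integrable.

The last display compares all partial sums of two sequences. By summation by parts, the comparison persists after inserting the non-increasing weights $e^{-2\rho n\tau}$. We have $e^{-2\rho(t-s)}\le e^{-2\rho n\tau}$ on $I_n$, and $\bar\sigma^2/N=\tau\eta^2$. Therefore
$$\frac{3\bar\sigma^2}{N}\int_0^te^{-2\rho(t-s)}\,\mathbb E|u^J_s|^2\,\mathrm ds\le\sum_{n<\bar n}\tau e^{-2\rho n\tau}(48k\eta^2+12\omega_n).$$
Together with (A.1) and (A.3), this proves (6). ∎

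### A.3 Proof of Proposition 1

Choose $T$ with $2K_0^2e^{-2\rho_0T}=e^{-2\rho T}$. Given a forced path and a time $s$, start the unforced system from $(\vartheta_s,Z_s)$ with the same Brownian motion, and call its flow $\bar\mu$. Itô's formula, A1 and Grönwall's lemma give
$$W_2^2(\mu_t,\bar\mu_t)\le C_T\int_s^tr_{s'}\,\mathrm ds',\qquad s\le t\le s+T,$$
where $C_T$ depends only on $L$ and $T$.

Put $g(t)=e^{2\rho t}\mathsf D(\mu_t)^2$. By A4 and the triangle inequality, for $s\le t\le s+T$,
$$g(t)\le2K_0^2e^{-2(\rho_0-\rho)(t-s)}g(s)+2C_Te^{2\rho T}\int_s^te^{2\rho s'}r_{s'}\,\mathrm ds'.$$
The coefficient of $g(s)$ equals one when $t-s=T$. Iterating over full intervals and one final partial interval gives (9), with $K=2K_0^2$ and $\Gamma=4K_0^2C_Te^{2\rho T}$. ∎

### A.4 Proof of Theorem 2

We use case (i) whenever $\Psi$ is affine in $g$, and case (ii) otherwise. The mesh $\tau$ is fixed in Step 3.

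**Step 1: increments of $S$.** In case (i), put $U_s=\Psi_s(\vartheta^N_s,G^N_s)$. In case (ii), put
$$U_s=\big(\Psi_s(\vartheta^N_s,G^N_s),\ \mu^N_s(\mathcal LF)\big),\qquad\mathcal LF=(\nabla_zF)\,b+\tfrac12\sigma\sigma^\top:\nabla_z^2F.$$
In both cases $U_s\in\mathbb R^k$, and $a_s=\mathbb E|U_s|^2$ is locally bounded. We claim that, for a constant $M$ independent of $\tau$,
$$\omega_n\le M\tau\int_{I_n}(a_s+w_s)\,\mathrm ds+M\tau^2k\eta^2.\tag{A.4}$$

In case (i), $\dot S=U+p$, so (A.4) holds with $M=2$.

In case (ii), write $\tilde\sigma^i=\sigma+\Sigma^i$. By Itô's formula, $G^N$ has drift
$$\mu^N(\mathcal LF)+\mu^N(\nabla_\vartheta F)(\Psi+p)+\frac1N\sum_i\Big((\nabla_zF)\,q^i+\tfrac12\big(\tilde\sigma^i\tilde\sigma^{i\top}-\sigma\sigma^\top\big):\nabla_z^2F\Big),$$
with the $i$th summand evaluated at $(\vartheta^N,Z^i)$. Since $\|\tilde\sigma^i\tilde\sigma^{i\top}-\sigma\sigma^\top\|_{\rm HS}\le2\bar\sigma\|\Sigma^i\|_{\rm HS}$, this drift has mean square at most $C(a_s+w_s)$. The martingale part is $\frac1N\sum_i\int(\nabla_zF)\tilde\sigma^i\,\mathrm dB^i$. Its mean-square increment over a time $\tau$ is at most $\tau d_\theta L^2\bar\sigma^2/N\le L^2\tau^2k\eta^2$. This proves (A.4).

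**Step 2: conditional means of $U_t$.** Let $J$ be given by Theorem 1, for any choice of $\xi$. Put
$$\mu^j=\mathbb E_j\mu^N_t,\qquad Q_j=\mathsf D(\hat\mu^j_t)^2+v^j_t.$$
By (7),
$$\mathsf D(\mu^j)^2=\mathsf D(\hat\mu^j_t)^2+\mathbb E_j|\vartheta^N_t-\hat\vartheta_t|^2\le Q_j.\tag{A.5}$$
By A1 and A2, $|\Psi_t(\hat\vartheta_t,\mu^j(F))|\le\sqrt2L^2\,\mathsf D(\mu^j)$. With (A.2), this gives
$$|\mathbb E_j\Psi_t(\vartheta^N_t,G^N_t)|\le(1+\sqrt2)L^2\sqrt{Q_j}.$$

In case (ii), Itô's formula for the stationary frozen sampler gives $\mu_\star(\mathcal LF)=0$. Moreover,
$$|\mathcal LF(y)-\mathcal LF(y')|\le C(1+|b(y')|)\,|y-y'|.$$
Integrate against an optimal coupling of $\mu^j$ and $\mu_\star$, apply Cauchy–Schwarz and A3(ii), and take the infimum over $\mathcal M$. This gives $|\mu^j(\mathcal LF)|\le C\,\mathsf D(\mu^j)$.

Thus, in both cases, there is a constant $M'$ independent of $\tau$ with
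$$\tfrac43|\mathbb E_jU_t|^2\le M'Q_j.\tag{A.6}$$
In case (i) we may take $M'=8L^4$.

**Step 3: applying (9).** Put $\chi=150L^4M\tau^2$, and fix $\tau$ so small that
$$2\rho\tau\le1,\qquad\chi\le1,\qquad\Gamma M'\chi\le2(\rho-\lambda).$$
Then $\sum_n\tau e^{-2\rho n\tau}\le1/\rho$, and $e^{-2\rho n\tau}\le e\cdot e^{-2\rho(t-s)}$ on $I_n$. Since $55e<150$, (A.4) bounds the last term of (6) by
$$\frac{110L^4}{\rho}\,k\eta^2+\chi\int_0^te^{-2\rho(t-s)}(a_s+w_s)\,\mathrm ds.$$

By (7) and convexity, $\mathbb E\,\mathsf D(\hat\mu^J_0)^2\le D_0^2$. Apply (9) to each path $\hat\mu^j$, average over $j$, and use (5) and (6). With $c_2=(1+110\Gamma L^4/\rho)k\eta^2$, we obtain
$$\mathbb EQ_J\le\Phi_t:=Ke^{-2\rho t}D_0^2+c_2+\Gamma\int_0^te^{-2\rho(t-s)}(4w_s+\chi a_s)\,\mathrm ds.\tag{A.7}$$
The record $J$ depends on $t$ and $\xi$, but the function $\Phi$ does not depend on $J$ or $\xi$.

**Step 4: closing the estimate.** For each $t>0$, take $\xi=U_t$. Then (5), (A.6) and (A.7) give $a_t\le M'\Phi_t$. Hence
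$$e^{2\rho t}\Phi_t\le g_t+2(\rho-\lambda)\int_0^te^{2\rho s}\Phi_s\,\mathrm ds,\qquad g_t=KD_0^2+c_2e^{2\rho t}+4\Gamma\int_0^te^{2\rho s}w_s\,\mathrm ds.$$
Grönwall's lemma bounds the left-hand side by $e^{2(\rho-\lambda)t}g_0+\int_0^te^{2(\rho-\lambda)(t-s)}\,\mathrm dg_s$. Therefore
$$\Phi_t\le Ke^{-2\lambda t}D_0^2+\frac\rho\lambda\,c_2+4\Gamma\int_0^te^{-2\lambda(t-s)}w_s\,\mathrm ds.$$
The right-hand side is $\mathcal B_t$, with $C_1=(k/d)(\rho+110\Gamma L^4)/(\lambda\tau)$. In case (i) we have $k=d$, and the three conditions on $\tau$ hold when $1/\tau$ is the maximum displayed in the theorem.

Now (10) follows from (A.5) and (A.7). The bound on $\Psi_t$ follows from $a_t\le M'\Phi_t$. For the last claim, take $\xi=\mu^N_t(f)$, padded with zeros if $k>d$. Then $|\mathbb E_j\xi|=|\mu^j(f)|\le\mathsf D(\mu^j)$, and (5) concludes. At $t=0$ the same bounds follow using the record $(J_*,J_0)$ and convexity alone. ∎

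### A.5 Proof of Theorem 3

**(a)** Take $\rho=(\lambda+\rho_0)/2$ in Proposition 1. To replace the empirical distance $D_0$ by $W_2(\mu_0,\mu_\star)$, we attach a stationary past to the system.

Fix $\mu_\star=\delta_{\vartheta_\star}\otimes\nu_\star$ and $T>0$. On $[-T,0]$, let $\bar Y=(\vartheta_\star,\bar Z^1,\dots,\bar Z^N)$, where the $\bar Z^i$ are independent stationary frozen samplers with law $\nu_\star$. Using independent auxiliary variables, draw each $Z^i_0$ from $\bar Z^i_0$ through an optimal coupling of $\nu_\star$ and $\nu_0$. The $Z^i_0$ are then i.i.d. with law $\nu_0$.

Let $Y_s$, $s\ge0$, solve (4) from $Y_0=(\vartheta_0,Z^1_0,\dots,Z^N_0)$, and put
$$\zeta_s=e^{-2\rho s}(Y_0-\bar Y_0),\qquad\text{so that}\qquad\|\zeta_s\|_N=e^{-2\rho s}W_2(\mu_0,\mu_\star).$$
Extend the optimiser by $\Psi_s=\Psi_{s+T}$ for $-T\le s<0$. Applying (9) on $[-T,0]$ and then on $[0,t]$ shows that it holds from time $-T$, with constants $K^2$ and $K\Gamma$.

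The concatenation of $\bar Y$ and $Y-\zeta$ is continuous and is a forced particle system. For $s<0$ its only forcing is $p_s=-\Psi_s(\vartheta_\star,G^N_s)$, so A2 and independence give $w_s\le L^2V_\star/N$. For $s\ge0$, Lemma A.3 gives $w_s\le Ce^{-4\rho s}W_2^2(\mu_0,\mu_\star)$.

Apply Theorem 2, and use (8) to remove $\zeta_t$. This yields
$$\mathcal E(\mu^N_t)^2\le2K^2e^{-2\lambda(t+T)}\bar D^2+Ce^{-2\lambda t}\Big(W_2^2(\mu_0,\mu_\star)+\frac{V_\star}{N}\Big)+C\,\frac{\bar\sigma^2d}{N}.$$
Here $\bar D<\infty$ is the initial error of the stationary configuration. Neither $\bar D$, $C$ nor the law of $\mu^N_t$ depends on $T$. Letting $T\to\infty$ proves (11).

**(b)** Fix $t$, and couple (4) synchronously with $N$ independent copies of (3) having the same initial data. By A1 and Grönwall's lemma, the two configurations differ by $O(N^{-1/2})$ in $\|\cdot\|_N$. By the law of large numbers in $\mathcal P_2$, the empirical law of the copies converges in mean-square $W_2$ distance. Hence $\|W_2(\mu^N_t,\mu_t)\|_{L^2}\to0$, and (8) gives $\mathcal E(\mu^N_t)\to\mathsf D(\mu_t)$.

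Let $N\to\infty$ in (11) and take the infimum over $\mu_\star$. The same argument applies from any starting time. ∎

### A.6 Proof of Corollary 1

For an integer $n\ge0$, let $X_n=\sup_{n\le t\le n+1}\mathrm{dist}(\theta^N_t,\Theta_\star)^2$. Then
$$X_n\le2\,\mathrm{dist}(\theta^N_n,\Theta_\star)^2+2\int_n^{n+1}|\Psi_s(\vartheta^N_s,G^N_s)|^2\,\mathrm ds.$$
Suppose that $A=\{X_n>x\}$ has positive probability. By Lemma A.1 with $A'=\Omega$, under $\mathbb P_A$ the process is a forced particle system on $[0,n+1]$. It has the same $D_0$, and $\int w_s\,\mathrm ds\le2\bar\sigma^2\log(1/\mathbb P(A))/N$.

Proposition 1 and Theorem 2, applied under $\mathbb P_A$, give
$$x<\mathbb E_AX_n\le C\Big(e^{-2\lambda n}D_0^2+\bar\sigma^2\,\frac{d+\log(1/\mathbb P(A))}{N}\Big).$$
Choose $x$ to be the right-hand side with $\mathbb P(A)$ replaced by $\delta/(n+2)^2$. Then $\mathbb P(A)\le\delta/(n+2)^2$. A union bound over $n$ finishes the proof. ∎

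### A.7 Proof of Corollary 2

Fix $\lambda<\lambda'<\rho<\rho_0$ and $h\le1$. Let $\mathcal E_n$ be the error $\mathcal E$ of the empirical state of $Y_n$. Since $\mathcal M$ is bounded, $\|Y_n\|_N\le C+\mathcal E_n$.

On each interval $[nh,(n+1)h)$, let $\tilde Y$ solve (4) from $Y_n$. Its jump at time $nh$ is $e_n$. Put
$$\zeta_s=\sum_{1\le n\le s/h}e^{-2\rho(s-nh)}e_n.$$
Split each $e_n$ into its conditional mean and a martingale difference. Bound the means using (12) and Cauchy–Schwarz, and the differences using (12) and orthogonality. This gives
$$\|\zeta_s\|_N^2\le Ch^{2\alpha}\sum_{1\le n\le s/h}h\,e^{-2\rho(s-nh)}(1+\mathcal E_{n-1}^2).$$

Fix $n_1$, and define
$$g(s)=e^{-2\lambda s}D_0^2+\bar\sigma^2d/N+h^{2\alpha},\qquad Q=\max_{n\le n_1}\mathcal E_n^2/g(nh)<\infty.$$
Then $\|\zeta_s\|_N^2\le C(1+h^{2\alpha}Q)\,g(s)$ for $s\le n_1h$.

By Lemma A.3, Theorem 2 with rate $\lambda'$ applies to $\tilde Y-\zeta$. Removing $\zeta$ by (8) gives $\mathcal E_n^2\le C(1+h^{2\alpha}Q)\,g(nh)$ for $n\le n_1$, with $C$ independent of $n_1$ and $h$. Thus $Q\le2C$ once $Ch^{2\alpha}\le\frac12$. The first inequality in (8) concludes. ∎

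### A.8 Proof of Corollary 3

**(a)** Choose $T$ with $K_0e^{-\rho_0T}=\frac12$. Invariance, A5 and synchronous coupling give
$$W_2(\nu_{\theta'},\nu_\theta)\le W_2(\nu_{\theta'}P^{\theta'}_T,\nu_{\theta'}P^\theta_T)+W_2(\nu_{\theta'}P^\theta_T,\nu_\theta)\le C|\theta-\theta'|+\tfrac12W_2(\nu_{\theta'},\nu_\theta).$$
So $\theta\mapsto\nu_\theta$ is Lipschitz, and by (2) so is $\nabla\ell$.

Take $\vartheta=\theta$, $\Psi\equiv0$ and $\mathcal M=\{\delta_\theta\otimes\nu_\theta:\theta\in\mathbb R^{d_\theta}\}$. Then A2 and A3(i) hold. Moreover,
$$\mathsf D(\delta_\theta\otimes\nu)\le W_2(\nu,\nu_\theta)\le C\,\mathsf D(\delta_\theta\otimes\nu),$$
so A5 implies A4. The given system is a forced particle system with $p=\dot\theta$. The function $f=F-\nabla\ell$ is Lipschitz and has zero mean under every member of $\mathcal M$. Proposition 1 and Theorem 2 with $\lambda=\rho_0/2$ give (13).

**(b)** Put $x_t=\mathbb E\,\mathrm{dist}(\vartheta^N_t,\mathcal O)^2$ and $y_t=\mathbb E|G^N_t-\nabla\ell(\theta^N_t)|^2$. Rescale time by $\varepsilon$ and apply the proof of Proposition 1 pathwise to the exact-gradient ODE. This gives
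$$x_t\le Ce^{-\varepsilon\rho_1t}x_0+C\varepsilon\int_0^te^{-\varepsilon\rho_1(t-s)}y_s\,\mathrm ds.$$
Since $\mathcal O$ consists of equilibria, $\mathbb E|\dot\theta^N_t|^2\le C\varepsilon^2(x_t+y_t)$.

Let $g(t)=e^{-\varepsilon\rho_1t/2}(x_0+D_1^2)+\bar\sigma^2d_\theta/N$, and let $X,Y$ be the suprema of $x/g$ and $y/g$ over a bounded interval $[0,T]$. If $\varepsilon\rho_1\le\rho_0$, the last display and (13) give
$$X\le C(1+Y),\qquad Y\le C\big(1+\varepsilon^2(X+Y)\big).$$
For small $\varepsilon$, both are bounded independently of $T$.

**(c)** We use a Lyapunov function of the type introduced by Barakat and Bianchi (2021). Write $|m|_R^2=\langle m,Rm\rangle$, and note that $|Rm|^2\le|m|_R^2$. Since $\dot R\preceq\beta R$,
$$\frac{\mathrm d}{\mathrm dt}\Big(\ell(\theta)+\frac{\varepsilon}{2\beta}|m|_R^2\Big)\le\varepsilon\langle G^N-\nabla\ell,Rm\rangle-\frac\varepsilon2|m|_R^2\le\varepsilon|G^N-\nabla\ell|^2-\frac\varepsilon4|m|_R^2.$$
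Put $X=\mathbb E\int_0^T|m|_R^2\,\mathrm dt$ and $Y=\mathbb E\int_0^T|G^N-\nabla\ell|^2\,\mathrm dt$. Both are finite because the coefficients have linear growth. Integrating the last display and (13) gives
$$X\le4\Delta/\varepsilon+4Y,\qquad Y\le C\big(D_1^2+T\bar\sigma^2d_\theta/N+\varepsilon^2X\big).$$
For small $\varepsilon\le1$, it follows that $X+Y\le C(\Delta/\varepsilon+D_1^2+T\bar\sigma^2d_\theta/N)$.

The difference $\psi=m-\nabla\ell(\theta)$ solves
$$\dot\psi=-\beta\psi+\beta(G^N-\nabla\ell)-\tfrac{\mathrm d}{\mathrm dt}\nabla\ell(\theta),$$
and the last term has norm at most $C\varepsilon|m|_R$. Young's convolution inequality gives
$$\mathbb E\int_0^T|\psi|^2\,\mathrm dt\le C\big(|\nabla\ell(\theta_0)|^2+X+Y\big).$$
Finally, $|\nabla\ell(\theta_0)|^2\le C\Delta$ because $\nabla\ell$ is Lipschitz, and $|\nabla\ell|^2\le2|m|_R^2/c_1+2|\psi|^2$. ∎

## B Discussion of the assumptions

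### B.1 Comparison with joint monotonicity

Zhang and Akyildiz (2026) require positive definite matrices $D_\vartheta,D_z$ such that
$$\langle\Delta\vartheta,D_\vartheta\Delta\Psi\rangle+\mathbb E\Big[\langle\Delta Z,D_z\Delta b\rangle+\tfrac12\|D_z^{1/2}\Delta\sigma\|_{\rm HS}^2\Big]\le-\rho_0Q,\tag{B.1}$$
where $Q=|\Delta\vartheta|^2_{D_\vartheta}+\mathbb E|\Delta Z|^2_{D_z}$. The differences are taken between any two mean-field states, under any coupling of their sampler laws. The constant $\kappa=\lambda_{\max}/\lambda_{\min}$ is the condition number of $\mathrm{diag}(D_\vartheta,D_z)$.

If $\sigma$ is constant, (B.1) gives (9) with explicit constants. Couple a forced path synchronously to the stationary solution, starting from an optimal coupling. Then
$$\dot Q\le-2\rho_0Q+2\sqrt{\lambda_{\max}Qr}\le-\rho_0Q+\lambda_{\max}r/\rho_0.$$
So (9) holds with $\rho=\rho_0/2$, $K=\kappa$ and $\Gamma=\kappa/\rho_0$.

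Condition (B.1) fails for every EBM trained by gradient descent or the heavy-ball method. Give both states the same sampler variable, with $x$-marginal $\pi_{\rm data}$. The mean of $F$ then vanishes for every $\theta$. Taking distinct parameters and zero momenta gives $\Delta\Psi=0$ and $\Delta Z=0$. The left-hand side of (B.1) is then non-negative, while the right-hand side is negative.

### B.2 Sharpness, and failure of uniform propagation of chaos

Let $\Pi$ be an orthogonal projection of rank $d'$ in $\mathbb R^d$. Take
$$\ell(\theta)=\tfrac12|\Pi\theta|^2,\qquad\pi_\theta=\mathcal N\big(\Pi\theta,\tfrac12\bar\sigma^2\mathrm{Id}\big),\qquad F(\theta,x)=x,\qquad\Psi(\theta,g)=-g,$$
with the sampler $\mathrm dX=(\Pi\theta-X)\,\mathrm dt+\bar\sigma\,\mathrm dB$. Let $\mathcal M=\{\delta_\theta\otimes\pi_0:\Pi\theta=0\}$. With $m=\mathbb EX$,
$$\mathsf D(\mu)^2=|\Pi\theta|^2+|m|^2+W_2^2(\mathrm{Law}(X-m),\pi_0).$$
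In the mean-field system, $(\Pi\theta,\Pi m)$ is a damped oscillator with unit coefficients. Both $(\mathrm{Id}-\Pi)m$ and the centred law relax at rate one. Hence A1–A4 hold with absolute constants $L,K_0,\rho_0$.

In the particle system, the empirical mean $\bar X$ satisfies
$$\mathrm d\theta^N=-\bar X\,\mathrm dt,\qquad\mathrm d\bar X=(\Pi\theta^N-\bar X)\,\mathrm dt+\bar\sigma N^{-1/2}\,\mathrm dW$$
for a standard Brownian motion $W$. On the range of $\Pi$, the stationary covariance is $\bar\sigma^2/(2N)$ times the identity. Therefore
$$\lim_{t\to\infty}\mathbb E\,\mathrm{dist}(\theta^N_t,\Theta_\star)^2=\frac{\bar\sigma^2d'}{2N}.$$
Taking $d'=d$ shows that the floor in (11) is optimal up to a constant.

If $d'<d$, then $(\mathrm{Id}-\Pi)\theta^N_t$ is an integrated Ornstein–Uhlenbeck process with total variance asymptotic to $\bar\sigma^2(d-d')t/N$. The mean-field parameter is deterministic, so $\sup_t\|\theta^N_t-\theta_t\|_{L^2}=\infty$.

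### B.3 A criterion for A5

Consider the overdamped Langevin sampler with $\nabla_xE$ $L$-Lipschitz. Suppose that each $\pi_\theta$ satisfies the log-Sobolev inequality
$$2c\,\mathrm{KL}(\nu\,|\,\pi_\theta)\le\int|\nabla\log(\mathrm d\nu/\mathrm d\pi_\theta)|^2\,\mathrm d\nu$$
with a common $c>0$. Then relative entropy decays at rate $2c$, and $W_2^2(\nu,\pi_\theta)\le\frac2c\,\mathrm{KL}(\nu\,|\,\pi_\theta)$ (Otto and Villani, 2000). The Hessian lower bound gives $\mathrm{KL}(\nu P^\theta_1\,|\,\pi_\theta)\le C(L)\,W_2^2(\nu,\pi_\theta)$ (Bobkov et al., 2001, Section 4). These three facts give A5 for $t\ge1$. Synchronous coupling covers $t\le1$.

For example, take the EBM $E(\theta,x)=E_0(x)-\langle\theta,x\rangle$, where $E_0$ has bounded Hessian and is a bounded perturbation of a strongly convex function. The Bakry–Émery and Holley–Stroock criteria give a uniform log-Sobolev inequality. The Cramér–Rao inequality gives $\nabla^2\ell=\mathrm{Cov}_{\pi_\theta}(X)\succeq\mathrm{Id}/\sup\|\nabla^2E_0\|_{\rm op}$. So Corollary 3(b) applies to gradient descent for this possibly multimodal model, although (B.1) fails.

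### B.4 Orders of the numerical schemes

For time-independent $\Psi$, the Euler–Maruyama scheme has a local drift error of order $h^{3/2}$ and a centred local diffusion error of order $h$. So it has order $\frac12$.

For the momentum method, write $\mathsf x=(\theta,X^1,\dots,X^N)$ and $\mathsf v=(m,V^1,\dots,V^N)$. The particle system is
$$\mathrm d\mathsf x=\mathsf v\,\mathrm dt,\qquad\mathrm d\mathsf v=-(\mathsf f(\mathsf x)+\gamma\mathsf v)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm d\mathsf B,\qquad\mathsf B=(0,B^1,\dots,B^N).$$
The force $\mathsf f=(G^N,\nabla_xE(\theta,X^1),\dots,\nabla_xE(\theta,X^N))$ is Lipschitz in the normalised norm, uniformly in $N$.

One OBABO step consists of an exact friction-and-noise half step, a force half step, a full position step, a second force half step and a second friction-and-noise half step. Realise its Gaussian variables as the normalised Brownian increments over the two half steps.

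In both the scheme and the exact solution, the force is evaluated within $O(h)$ of the initial position. Both therefore have the one-step expansion
$$\mathsf x'=\mathsf x+h\mathsf v+\mathsf g_1+O(h^2),\qquad\mathsf v'=\mathsf v-h(\mathsf f(\mathsf x)+\gamma\mathsf v)+\sqrt{2\gamma}\,\Delta\mathsf B+\mathsf g_2+O(h^2).$$
The terms $\mathsf g_1,\mathsf g_2$ differ between the two, but are conditionally centred Gaussians of size $O(h^{3/2})$. All sizes are in the normalised mean-square norm, up to a factor $1+\|Y_n\|_N$. Subtracting the two expansions gives (12) with $\alpha=1$.
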